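\documentclass{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Queues with customer resetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Resetting can raise the capacity of a queue whose service times fluctuate strongly, and for identical jobs a deterministic (sharp) timer does this best. The theory of $S\&X$ queues with resetting lets the timer run only during service. A customer who refreshes a web page cannot tell waiting from service, and runs the timer from the moment of submission. We study the single-server, first-come first-served $S\&X$ queue with Poisson arrivals in which all customers do so. At each reset they lose their progress and their place in line, and they never give up. Suppose that the residual life of the timer at large age is asymptotically exponential with rate $r<\infty$. Under a moment condition, we prove that the capacity is exactly $1/\E[V_r]$, where $\E[V_r]$ is the mean service time under server-run Poissonian resetting at rate $r$. No other feature of the timer enters the formula. If the timer is bounded or $r=\infty$, and very short service requirements are rare, the long-run throughput is zero at every arrival rate. Among these timers the usual ranking is thus reversed: Poissonian resetting is best and sharp resetting is worst. Finally, we show that the assumption on the tail cannot be dropped, by constructing a timer with an oscillating tail that can outperform every Poissonian one.
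\end{abstract}

\maketitle

\section{Introduction}

When a web page is slow to load, most of us press the refresh button. Software does the same on our behalf: a request that has not been answered within a timeout is cancelled and sent again. For a single user this is often sensible, since the next attempt may be luckier. When all the users of a server behave in this way, each of them also changes the delays that the others see.

The single user is well understood. Resetting can shorten randomized computations (Luby et al., 1993), diffusive search (Evans and Majumdar, 2011), and other processes with broadly distributed completion times. A central result concerns the choice of timer. If attempts are independent and identically distributed, no timer gives a smaller mean completion time than the best deterministic, or sharp, one (Luby et al., 1993; Pal and Reuveni, 2017).

Bonomo et al.\ (2022) brought these ideas to queues; see also Roy et al.\ (2024). Bonomo et al.\ (2023) extended them to the $S\&X$ model of Gardner et al.\ (2017), where a reset redraws the server slowdown $S$ but not the job size $X$. They obtained the service time distribution for a general timer, and conditions under which constant-rate (Poissonian) resetting lowers its mean. Related stability results for networks are due to Anselmi and Walton (2021). In these works the timer measures service time. It is idle while the job waits, so in effect it is run by the server.

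The web page example of Bonomo et al.\ (2023) points to a different situation. There the timer is in the hands of the customer, who does not know when service begins. The data for that example come from Maurer and Huberman (2001), who asked whether restarting remains useful when everybody does it. Mean-field arguments and simulations led them to a positive answer, under the stated assumption that restarts add no load. Yet an interrupted attempt does waste server time, and how much it wastes depends on the length of the queue.

Several lines of work bear on this feedback. Queues with impatient customers are classical when those who time out are lost (Baccelli et al., 1984), and Markovian models with repeated calls have been analyzed (Fayolle and Brun, 1988). Serving impatient customers in order of arrival is known to perform poorly in overload (Doshi and Heffes, 1986), and retries sustain many outages of computer systems (Bronson et al., 2021; Huang et al., 2022). The closest rigorous result we know is that of Jelenkovi\'c and Skiani (2014). They showed that a processor-sharing queue is unstable at every load when recurring server failures restart all jobs, whereas first-come first-served (FCFS) service retains a stability region. Instability at every load also occurs for backoff protocols on a collision channel (Aldous, 1987; Goldberg and Lapinskas, 2026). We are not aware of an earlier exact stability condition for an FCFS queue with general customer timers, lost work and resubmission.

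Here we find such a condition for the $S\&X$-M/G/1 queue, for timers whose tails are regular in the sense of Eq.~(\ref{tail}). It involves one parameter of the timer, its failure rate at large age. Sec.~\ref{main} gives the model, the result and its assumptions. Its subsections treat Poissonian resetting, sharp resetting, timers that grow from one attempt to the next, and examples. Sec.~\ref{irregular} shows that irregular tails can behave differently. Sec.~\ref{conclusions} contains conclusions and open questions, and the longer proofs are in the Appendix.

We write $\E[Z]$ for the mean of a non-negative random variable $Z$, and $\tilde Z(s)=\E[e^{-sZ}]$ for its Laplace transform. For a timer $R$, we let $R^w=\{R-w\mid R>w\}$ be its residual life at age $w$.

\section{$S\&X$ queues with customer resetting}
\label{main}

Jobs arrive at a single server according to a Poisson process of rate $\lambda$, and the system is empty at time zero. A job of size $X$ makes a sequence of attempts. The $i$-th attempt requires $V_i=f(X,S_i)$ units of service and carries a timer $R_i$, both positive and finite. Sizes, slowdowns and timers are mutually independent copies of $X$, $S$ and $R$. We write $V=f(X,S)$. The function $f$ is arbitrary, and the cases $V=XS$ and $V=X+S$ are the multiplicative and additive models.

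An attempt joins the end of the line when it is submitted, and its timer starts at that moment. The server takes attempts in order of submission. If an attempt is completed before its timer rings, the job leaves. Otherwise the attempt is cancelled at once, whether it is waiting or in service, and the next attempt is submitted. A ring that coincides with another event is taken to occur first.

Let $L(t)$ be the number of jobs in the system. We call the queue \emph{stable} if its busy period has finite mean, in which case $L(t)$ has a limiting distribution. We say that it \emph{grows linearly} if $\liminf_{t\to\infty}L(t)/t>0$ almost surely. The \emph{capacity} is $\lambda^*$ if the queue is stable for $\lambda<\lambda^*$ and grows linearly for $\lambda>\lambda^*$.

For comparison, suppose that the server runs the timer, during service only. The capacity is then $1/\E[V_R]$, where (Bonomo et al., 2023)
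\begin{equation}
\E[V_R]=\E\left[\frac{\E[\min(V,R)\mid X]}{\Pr(V<R\mid X)}\right]. \label{server}
\end{equation}
For Poissonian resetting at rate $r$ this mean is
\begin{equation}
\E[V_r]=\E[m_r(X)],\qquad m_r(x)=\frac{1-\E[e^{-rV}\mid X=x]}{r\,\E[e^{-rV}\mid X=x]}. \label{poisson}
\end{equation}
We set $m_0(x)=\E[V\mid X=x]$, so that $\E[V_0]=\E[V]$. In the multiplicative and additive models, respectively,
\[
\E[V_r]=\E\left[\frac{1-\tilde S(rX)}{r\tilde S(rX)}\right],\qquad
\E[V_r]=\frac{\tilde X(-r)-\tilde S(r)}{r\tilde S(r)}.
\]

We now return to timers run by the customers. An unbounded timer has \emph{tail rate} $r\in[0,\infty]$ if
\begin{equation}
\lim_{w\to\infty}\Pr(R^w>t)=e^{-rt}\qquad\text{for all }t>0. \label{tail}
\end{equation}
Every bounded timer is assigned the tail rate $r=\infty$. Limits of residual lives are a classical subject (Balkema and de Haan, 1974), and Eq.~(\ref{tail}) holds whenever the failure rate of $R$ converges to $r$. A Gamma timer with scale $1/r$ has tail rate $r$, whatever its shape. Log-normal and Pareto timers have $r=0$. Sharp and uniform timers have $r=\infty$, as do Weibull timers of shape greater than one.

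Two conditions on the jobs will be used. The first is a moment condition,
\begin{equation}
\E\left[\frac{1+\mu(X)}{\pi(X)}\right]<\infty, \label{moment}
\end{equation}
where
\[
\pi(x)=\inf_w\Pr(V<R^w\mid X=x),\qquad
\mu(x)=\int_0^\infty \sup_w\Pr(R^w>t)\,\Pr(V>t\mid X=x)\,dt .
\]
For $0<r<\infty$ it holds as soon as $\E[V_{r'}]<\infty$ for some $r'>r$. For $r=0$ it holds, for example, in the multiplicative and additive models with bounded $X$ and $\E[S]<\infty$. Both facts are checked in Sec.~\ref{prelim}. The second condition says that very short requirements are rare:
\begin{equation}
\Pr(V\le v\mid X=x)=o(v)\quad\text{as }v\downarrow0,\text{ for almost every }x. \label{rare}
\end{equation}
It holds in the additive model when $X>0$, and in the multiplicative model when $S$ is, for instance, log-normal or Inverse Gaussian.

\begin{theorem}\label{T1}
Let the timer have tail rate $r$.
\begin{enumerate}
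\item[(i)] If $r<\infty$ and $\lambda\E[V_r]>1$, the queue grows linearly.
\item[(ii)] If $r<\infty$, $\lambda\E[V_r]<1$ and Eq.~(\ref{moment}) holds, the queue is stable.
\item[(iii)] If $r=\infty$ and Eq.~(\ref{rare}) holds, then $L(t)/t\to\lambda$ almost surely, for every $\lambda>0$. That is, the long-run throughput is zero.
\end{enumerate}
\end{theorem}

For $r<\infty$, and under Eq.~(\ref{moment}), the capacity is therefore
\begin{equation}
\lambda^*=\frac{1}{\E[V_r]}. \label{capacity}
\end{equation}
The positive rates with $\E[V_r]<\infty$ form an interval, because $1+rm_r(x)$ increases with $r$. Hence, for $0<r<\infty$, Eq.~(\ref{capacity}) needs no assumption on the jobs, except possibly at the right endpoint of that interval. Part (iii) does need some condition: if jobs are identical and $V$ is exponential, resets waste nothing.

The result has a simple explanation. An FCFS server always works on the oldest attempt present. In a large backlog, this attempt is one that happened to draw an unusually long timer. The time it has left on reaching the server is the residual life $R^w$ at a large age $w$, which is nearly exponential with rate $r$. The queue thus converts the customers' timer into Poissonian resetting at the tail rate. Most of the proof goes into showing that services which start at a small age cannot shift the threshold in either direction.

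\subsection{Poissonian resetting}

For an exponential timer, $1/\pi(x)=1+rm_r(x)$ and $\mu(x)\le1/r$. Eq.~(\ref{moment}) then reduces to $\E[V_r]<\infty$, so Eq.~(\ref{capacity}) always holds. This gives the following.

\begin{corollary}
Assume Eq.~(\ref{rare}), and let $\Lambda=\sup_{0\le r<\infty}1/\E[V_r]$. If $\lambda>\Lambda$, the queue grows linearly under every timer that has a tail rate. If $\lambda<\Lambda$, it is stable under some Poissonian timer or without resetting.
\end{corollary}

Within this class, customer resetting can raise the capacity if and only if server-run Poissonian resetting can. The conditions that Bonomo et al.\ (2023) derived for the Poissonian case thus acquire a wider meaning.

When all jobs have the same size, handing the timer to the customers costs at most a factor $e$ in capacity. To see this, fix a sharp timer $\tau$ with $p=\Pr(V<\tau)>0$, and let $u=\E[V\mid V<\tau]$. By Eq.~(\ref{server}), its server-run mean service time is $\E[V_\tau]=u+\tau(1-p)/p\ge u/p$. For $r=1/u$, Jensen's inequality gives $\tilde V(r)\ge p/e$, and so
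\begin{equation}
\E[V_r]\le\frac{1}{r\tilde V(r)}\le\frac{eu}{p}\le e\,\E[V_\tau]. \label{factor}
\end{equation}
The example in Sec.~\ref{irregular} shows that $e$ cannot be improved for timers with a tail rate.

\subsection{Sharp resetting}

A sharp timer has $r=\infty$. Under Eq.~(\ref{rare}) its capacity is zero, however long the timeout. Indeed, a job resets at a fixed phase of a cycle of length $\tau$. Once a fluctuation has filled the cycle with closely spaced phases, every attempt reaches the server just before its timer rings. The server is then always busy and completes almost nothing. A minority of such customers is enough to cause linear growth.

\begin{corollary}
Assume Eq.~(\ref{rare}). Suppose that each customer, independently and with probability $\alpha>0$, uses a given timer with $r=\infty$, while the others use any other timer or none. Then $\liminf_{t\to\infty}L(t)/t\ge\alpha\lambda$ almost surely.
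\end{corollary}

\begin{proof}
Consider an attempt submitted at time $s$, and let $D$ be the time by which all earlier attempts are gone. The attempt succeeds if and only if $\max(D,s)+V<s+R$. It replaces $D$ by
\[
\max\{D,\ \min(\max(D,s)+V,\ s+R)\},
\]
which is at least $D$ and is nondecreasing in $D$. By induction over submission times, adding jobs can only increase $D$, turn successes into failures, and delay departures. It remains to apply Theorem~\ref{T1}(iii) to the first group of customers alone.
\end{proof}

\subsection{Resetting with backoff}
\label{backoff}

In practice, timers often grow from one attempt to the next. The Appendix proves parts (i) and (ii) of Theorem~\ref{T1} in a form that allows this. The timers $R_i$ may be independent with different laws, provided that Eq.~(\ref{tail}) holds uniformly in $i$ and that $\inf_i\Pr(R_i>t)>0$ for every $t$. Suprema and infima over $w$, including those in Eq.~(\ref{moment}), then extend over $i$ as well.

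For example, let $R_i=b^iU_i$, where $b>1$ and the $U_i$ are independent copies of a log-normal variable. The failure rate $h$ of $U_i$ is bounded and tends to zero. That of $R_i$ at age $w$ is $b^{-i}h(wb^{-i})$. Treating $b^i\ge\sqrt w$ and $b^i<\sqrt w$ separately shows that it tends to zero uniformly in $i$, so $r=0$. Under Eq.~(\ref{moment}), this form of exponential backoff has capacity $1/\E[V]$. It avoids collapse, but gains no capacity over not resetting at all.

\subsection{Inverse Gaussian and web page examples}

Take the multiplicative example of Bonomo et al.\ (2023), in which $X=2/3$ and $S$ is Inverse Gaussian with mean $3/2$ and variance $9/2$. Here $\E[V]=1$, and Eq.~(\ref{capacity}) reads
\[
\lambda^*=\frac{r}{\exp\big((\sqrt{1+4r}-1)/2\big)-1}.
\]
Let the customers use an Erlang timer with mean one and $k$ phases, so that $r=k$. For $k=2,6,20,90$ the capacity is about $1.16$, $0.94$, $0.37$ and $0.011$, respectively. The mean time between resets is the same in all four cases. Making the timer more precise turns a gain of $16\%$ into a loss of $99\%$.

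In their web page example, the loading time is log-normal, and the best sharp timer gives a smaller mean than the best Poissonian one. If these loading times are service requirements at a shared FCFS server, and the users hold the timers, the comparison is reversed. Poissonian refreshing keeps its entire gain in capacity, while sharp refreshing has capacity zero.

\section{Timers without a tail rate}
\label{irregular}

One might now guess that no timer at all can beat the best Poissonian one. This is false. Fix $\tau>0$ and $q=0.3$. Let $R$ be uniform on $(0,\tau)$ with probability $1/2$, and otherwise a geometric multiple of $\tau$:
\begin{equation}
\Pr(R=k\tau)=\tfrac12(1-q)q^{k-1},\qquad k=1,2,\dots \label{geometric}
\end{equation}
The residual life of this timer oscillates with age, so it has no tail rate.

\begin{theorem}\label{T2}
With this timer, the queue is stable whenever
\begin{equation}
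\lambda\,\tau\,\E\left[\frac{1}{\Pr(V<\tau\mid X)}\right]<0.4 . \label{fourtenths}
\end{equation}
\end{theorem}

To compare with Poissonian resetting, take identical jobs with $V=1$ with probability $p$ and $V=M$ otherwise. We have $1-\tilde V(r)\ge(1-p)(1-e^{-rM})$ and $r/(e^{rM}-1)\le1/M$. Eq.~(\ref{poisson}) then gives
\begin{equation}
\frac1{\E[V_r]}\le\frac{p}{1-p}\left(\frac1e+\frac1M\right)+\frac1M\qquad\text{for all }r\ge0. \label{twopoint}
\end{equation}
For $p=0.01$ and $M=10^4$, every timer with a tail rate therefore leads to linear growth when $\lambda>0.00382$. The timer of Theorem~\ref{T2} with $\tau=1.01$ is stable for all $\lambda<0.00396$.

A server-run sharp timer slightly above $1$ has capacity close to $p$ in this example. Letting $p\to0$ with $M=p^{-2}$ in Eq.~(\ref{twopoint}) shows that the factor $e$ in Eq.~(\ref{factor}) is best possible.

\section{Conclusions}
\label{conclusions}

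The capacity of a queue with resetting depends on who holds the timer. When the server holds it, its whole distribution matters. When the customers of an FCFS queue hold it, and it has a tail rate, the capacity depends on that rate alone, under the conditions of Theorem~\ref{T1}. The curve $r\mapsto\E[V_r]$, first computed for one particular policy, then describes all these timers. Heavy-tailed timers lie at one end of it and sharp timers at the other.

The order of service is essential to the collapse. Suppose that the server, whenever it becomes free, takes the newest attempt. A job that resets during service is then taken up again at once. With a sharp timer it holds the server for at most $\tau$ plus a server-run service time, and the queue is stable for $\lambda(\tau+\E[V_\tau])<1$.

Our results concern the long run, for one server, Poisson arrivals and customers who never give up. A lightly loaded queue with a long sharp timeout may work well for a long time before it collapses, and we have not estimated this time. Nor have we found the best timer among those without a tail rate, where Theorem~\ref{T2} shows that there is something to gain.

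\section{Appendix}

\subsection{Preliminaries}
\label{prelim}

We use the elementary, Blackwell and key renewal theorems in their standard forms (Asmussen, 2003, Ch.~V). The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on time or on the state of the system.

The \emph{history} consists of the arrivals, sizes, rings and departures so far. The \emph{age} of an attempt is the time since its submission. About a running timer, the history reveals only that it exceeds the age $w$ of its attempt. Hence, given the history at a fixed time or at the start of a service, the residual timers are independent with laws $R^w$. They are also independent of the requirements and of future timers. The requirements of attempts not yet served are independent, with the law of $V$ given $X$.

A \emph{service} is the period that an attempt spends at the server. One that starts at age $w$ lasts $\min(V,R^w)$, and succeeds if $V<R^w$. Given a threshold $w_0$, we call it \emph{young} if $w<w_0$ and \emph{old} otherwise. We abbreviate conditioning on $X=x$ to conditioning on $x$.

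Let $r<r'<\infty$. By Eq.~(\ref{tail}) there is $w_1$ such that $e^{-r'}\le\Pr(R^w>1)\le e^{-r/2}$ for $w\ge w_1$. Iterating this, and using $\Pr(R>w_1)>0$ for smaller ages, gives
\begin{equation}
c\,e^{-r't}\le\Pr(R^w>t)\le C\,e^{-rt/2}\qquad\text{for all }w,t\ge0. \label{bounds}
\end{equation}
Thus $1/\pi(x)\le C(1+r'm_{r'}(x))$. Moreover, $\mu(x)\le m_0(x)$, and $\mu$ is bounded if $r>0$. This proves the sufficient conditions given after Eq.~(\ref{moment}).

For $r<\infty$, the arguments below use the laws of the timers only through Eqs.~(\ref{tail}), (\ref{moment}) and (\ref{bounds}). In the setting of Sec.~\ref{backoff}, Eq.~(\ref{bounds}) holds uniformly in $i$ by the same derivation, so that setting is covered too.

\subsection{A criterion for stability}

Let $w_0$ be a positive integer. Call an integer $i\ge0$ \emph{marked} if a young service starts in $[i+w_0,i+w_0+1)$. Let $Y(t)$ be the number of marked $i\le t$, and $Z(t)$ the number of busy periods completed by time $t$. By the elementary renewal theorem, the queue is stable unless $\E[Z(t)]=o(t)$.

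\begin{lemma}\label{L1}
Assume Eq.~(\ref{moment}), and that $\delta(t)=\inf_w\Pr(R^w>t)$ is positive for all $t$. If the queue is not stable, then $\E[Y(t)]=o(t)$.
\end{lemma}

\begin{proof}
Each service of a job of size $x$ succeeds with conditional probability at least $\pi(x)$, and has conditional mean duration at most $\mu(x)$. On average, the job therefore has at most $1/\pi(x)$ services, of total duration at most $\mu(x)/\pi(x)$.

Call a job \emph{near} at time $i$ if it is present, and all the attempts then ahead of it are gone by time $i+w_0+1$. Given the history at time $i$, this event depends only on the attempts ahead, and is independent of the job's own timer. With conditional probability at least $\delta(w_0+1)$ that timer does not ring by $i+w_0+1$. A near job is then in service at some time in $[i,i+w_0+1]$. A service of duration $T$ meets at most $T+w_0+2$ such intervals. So the mean number of integer times at which a job of size $x$ is near is at most $C(1+\mu(x))/\pi(x)$.

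For marked $i$, let $\sigma_i$ be the first start of a young service in $[i+w_0,i+w_0+1)$. The attempt entering service was submitted after time $i$, so all attempts present at time $i$ are gone. Hence each job present at $\sigma_i$ either was near at time $i$ or arrived in $(i,i+w_0+1)$. Let $L_B$ count the jobs whose sizes lie in a set $B$. Summing over jobs, we obtain
\begin{equation}
\E\sum_{i\le t,\ i\text{ marked}}L_B(\sigma_i)\le C(t+1)\,\E\left[\frac{1+\mu(X)}{\pi(X)}\,;\ X\in B\right], \label{near}
\end{equation}
where $C$ does not depend on $B$.

Fix $\varepsilon>0$. Apply Eq.~(\ref{near}) once to the set of all sizes, and once to $B=\{x:\Pr(V\le v\mid x)<1/2\}$. For large enough $n$ and $v$, the mean number of marked $i\le t$ with $L(\sigma_i)>n$ or $L_B(\sigma_i)\ge1$ is at most $\varepsilon(t+1)$.

At any other $\sigma_i$, at most $n$ attempts are present and none has yet received service. With conditional probability at least $e^{-\lambda nv}(\delta(nv)/2)^n$, each requires at most $v$, and there is no arrival or ring for $nv$ time units. The busy period then ends by $\sigma_i+nv$. A given end is counted in this way for at most $nv+2$ values of $i$. Therefore
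\[
\E[Y(t)]\le\varepsilon(t+1)+C_\varepsilon\,\E[Z(t+w_0+1+nv)].
\]
If the queue is not stable, the last term is $o(t)$. Since $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Derivation of Theorem \ref{T1}(ii)}

Define
\[
\psi(x)=\sup_{w\ge w_0}\frac{\E[\min(V,R^w)\mid x]}{\Pr(V<R^w\mid x)}\le\frac{\mu(x)}{\pi(x)}.
\]
By Eq.~(\ref{tail}), Eq.~(\ref{moment}) and dominated convergence, $\E[\psi(X)]\to\E[V_r]$ as $w_0\to\infty$. Fix an integer $w_0$ with $\lambda\E[\psi(X)]<1$.

The conditional mean duration of an old service is at most $\psi(x)$ times its conditional probability of success. A job succeeds at most once, so its mean total time in old services is at most $\psi(x)$. Its mean total time in services, not counting the first $K$ time units of each, is at most
\[
\epsilon_K(x)=\frac1{\pi(x)}\int_K^\infty\sup_w\Pr(R^w>t)\,\Pr(V>t\mid x)\,dt .
\]
By Eq.~(\ref{moment}), $\E[\epsilon_K(X)]\to0$ as $K\to\infty$.

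At each instant the server is idle, in an old service, more than $K$ units into a service, or within the first $K$ units of a young service. Bounding these four contributions in turn gives
\[
t\le\frac{1+\E[Z(t)]}{\lambda}+\lambda t\,\E[\psi(X)]+\lambda t\,\E[\epsilon_K(X)]+(K+1)\big(\E[Y(t)]+w_0\big).
\]
Suppose that the queue is not stable. By Eq.~(\ref{bounds}), Lemma~\ref{L1} applies, so the first and last terms are $o(t)$. Divide by $t$, let $t\to\infty$, and then let $K\to\infty$. This gives $1\le\lambda\E[\psi(X)]$, a contradiction. \qed

\subsection{Derivation of Theorem \ref{T1}(i) and (iii)}

We show that a large backlog sustains itself, apart from events whose probabilities have a small sum. This general scheme is familiar from Aldous (1987).

\emph{Step 1: weights.} Let $\omega\le\infty$ be the upper endpoint of the timer distribution. For $K>0$ and $w_0<\omega$, give a job of size $x$ the weight
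\[
\phi(x)=\min\left\{K,\ \inf_{w_0\le w<\omega}\frac{\E[\min(V,R^w,K)\mid x]}{\Pr(V<R^w\mid x)}\right\},
\]
where a ratio with zero denominator is infinite. As $w_0\uparrow\omega$ and then $K\uparrow\infty$, the weight increases to $m_r(x)$, where we set $m_\infty(x)=\infty$. For $r<\infty$ this follows from Eq.~(\ref{tail}).

For $r=\infty$, fix $\varepsilon>0$. By Eq.~(\ref{rare}), there is $y\in(0,K]$ with $\Pr(V\le v\mid x)\le\min(\varepsilon v,1/2)$ for all $v\le y$. The numerator is then at least $\E[\min(R^w,y)]/2$. The denominator is at most $\varepsilon\E[\min(R^w,y)]+\Pr(R^w>y)$. For a bounded timer the last probability vanishes when $w$ is close to $\omega$. For an unbounded timer it is $o(\Pr(R^w>y/2))$, and hence $o(\E[\min(R^w,y)])$. So the ratio tends to infinity, as claimed.

By the \emph{lattice case} we mean that $R$ is bounded and concentrated on the multiples of some $d>0$, taken maximal. Put $\kappa=3$ in this case, where $r=\infty$, and $\kappa=1$ otherwise. Call a job \emph{good} if $\phi(X)\ge\eta$ and $\Pr(V>\eta\mid X)\ge1/2$. Under the hypotheses of (i) or (iii), monotone convergence allows us to fix $K$, $w_0$, $\eta>0$ and $\varepsilon\in(0,1)$ such that
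\begin{equation}
(1-\varepsilon)a>(1+\varepsilon)\kappa,\qquad a=\lambda\,\E[\phi(X);\ \text{good}]. \label{drift}
\end{equation}

Consider an old service of a good job. Let $T$ be its duration, and let $\Gamma$ be the weight it removes, which is $\phi(X)$ on success and zero otherwise. By the definition of $\phi$, we have $\E[\Gamma]\le\E[\min(T,K)]$, conditionally on the history. Use $e^{y-z}\le e^y-1+e^{-z}$ for $y,z\ge0$. For small enough $\theta>0$, this gives
\[
\E\big[e^{\theta\Gamma-\theta(1+\varepsilon)T}\big]
\le1+\theta\big(e^{\theta K}-(1+\varepsilon)e^{-2\theta K}\big)\E[\min(T,K)]\le1 .
\]
Now take any sequence of such services, each selected on the basis of the history at its start. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-e^{-\theta z}$, all partial sums satisfy
\begin{equation}
\textstyle\sum\Gamma\le(1+\varepsilon)\sum T+z. \label{credit}
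\end{equation}

\emph{Step 2: classes.} Outside the lattice case all jobs form one class, and we put $J=1$. In the lattice case, choose $J\ge3$ with $\omega-2d/J\ge w_0$, and raise $w_0$ to $\omega-2d/J$ without changing $\phi$. Divide time modulo $d$ into $J$ equal half-open arcs. The class of a job is the arc containing its arrival time, and all its rings fall in that arc. An old service starts within $2d/J$ of the attempt's deadline, so it takes place in the job's own arc or in the two preceding ones. In both cases, during any time interval of length $s$, a class spends at most $\kappa s/J+C$ in old services.

\emph{Step 3: a crowded queue has no young services.}

\begin{lemma}\label{L2}
There is an integer $t_0$ with the following property. Suppose that at time $u$ each class has at least $n$ good jobs. Then, with conditional probability at least $1-Ce^{-cn}$, each class keeps at least $cn$ good jobs until time $u+t_0+1$, and no young service starts in $[u+t_0,u+t_0+1]$.
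\end{lemma}

\begin{proof}
Let the timers of every job go on ringing even after it leaves. These virtual sequences are conditionally independent. We claim that, for large $t_0$, the window $[u+t_0,u+t_0+1]$ can be split into a bounded number of intervals $I$ with the following property. For some class, every job of that class present at time $u$ has probability at least $c$, whatever its age, of having a virtual attempt older than $w_0$ throughout $I$. There are four cases.

(a) If $r<\infty$, take $t_0>w_0$ and let $I$ be the whole window. By Eq.~(\ref{bounds}), the current timer outlasts the window with probability at least $c$.

(b) If $r=\infty$ and $\omega=\infty$, take $t_0>w_0+1$ and again use the whole window. Choose $w_1$ with $\Pr(R^w\le1)\ge1/2$ for $w\ge w_1$. A timer of age below $w_1$ outlasts the window with probability at least $\Pr(R>w_1+t_0+1)$. An older one rings within one time unit, and its successor outlasts the window, with probability at least $\Pr(R>t_0+1)/2$.

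(c) If $R$ is bounded and not lattice, use intervals $I\subseteq[s,s+\ell]$ with $\ell=(\omega-w_0)/3$. It suffices to have a ring in $[s-w_0-\ell,s-w_0)$ followed by a timer longer than $w_0+2\ell$. There can be at most one such ring. By Blackwell's theorem, its probability tends to $\ell\Pr(R>w_0+2\ell)/\E[R]>0$ as $t_0\to\infty$. The convergence is uniform in the initial age, since the first ring occurs within time $\omega$.

(d) In the lattice case, let $I$ lie within one passage through an arc, and use the class of the next arc. A job of that class has a possible ring time $s$ in the passage that immediately follows. By the lattice renewal theorem, it rings at $s-\omega$ and then draws the timer $\omega$ with probability tending to $d\Pr(R=\omega)/\E[R]>0$, again uniformly. Its age on $I$ then exceeds $\omega-2d/J=w_0$.

This proves the claim. Call a good job \emph{sturdy} if every virtual attempt it has during $[u,u+t_0+1]$ requires more than $\eta$. We exclude the job in service at time $u$. The number of these attempts is tight, uniformly in the initial age. Each requirement exceeds $\eta$ with probability at least $1/2$, independently of the timers. So a good job is sturdy with probability at least $c$. If it belongs to the class chosen for $I$, it is both sturdy and older than $w_0$ throughout $I$ with probability at least $c$.

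By the Chernoff bound, with probability at least $1-Ce^{-cn}$ there are at least $cn$ sturdy jobs in each class, and at least $cn$ that cover each $I$. At most $(t_0+1)/\eta$ sturdy jobs can leave by time $u+t_0+1$. For large $n$, each class thus keeps $cn$ good jobs. Also, an attempt older than $w_0$ is present throughout the window, so no young service can start in it. Small $n$ are covered by enlarging $C$.
\end{proof}

\emph{Step 4: escape.} Suppose that at an integer time $u$ each class has at least $n$ good jobs. By Lemma~\ref{L2}, except with probability $Ce^{-cn}$, the good jobs of each class have total weight at least $c_1n$ at time $u+t_0$, for a constant $c_1>0$. Put $z=c_1n/4$.

Arrivals are Poisson and weights are bounded. By the exponential martingale bound, except with probability $Ce^{-cn}$, good jobs bring weight at least $(1-\varepsilon)as/J-z$ to each class during $[u+t_0,u+t_0+s]$, for all $s\ge0$. Apply Eq.~(\ref{credit}) to the old services of each class that start from time $u+t_0$ on, and use Step 2. Until the first young service from that time on, the good jobs of each class have total weight at least
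\[
\frac{c_1n}{2}+\frac{(1-\varepsilon)a-(1+\varepsilon)\kappa}{J}\,s-C
\]
at time $u+t_0+s$. Here $C$ also accounts for the service in progress at time $u+t_0$. The slope is positive by Eq.~(\ref{drift}), and weights are at most $K$. Hence there is $c_2>0$ such that, for large $n$, each class has at least $c_2(n+t)$ good jobs at every time $u+t$ up to that first young service.

Apply Lemma~\ref{L2} at every integer time $u+i$ at which this bound holds. The probability that any of these applications fails is at most $\sum_{i\ge0}Ce^{-c(n+i)}$. If none fails, there can be no first young service. Indeed, if it started in $[u+t_0+i,u+t_0+i+1]$, the bound would have held at time $u+i$, and the lemma would have excluded it.

Let $A$ be the event that there are only finitely many young services and $\liminf L(t)/t>0$. We have shown that, for a fixed large $n$, the conditional probability of $A$ is at least $1/2$ once each class has $n$ good jobs.

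This situation can be reached from any state. Let $t_1=\lceil d\rceil$ in the lattice case and $t_1=1$ otherwise. With a fixed positive probability, more than $n+t_1/\eta$ good jobs of each class arrive in the next $t_1$ time units, and all their attempts in this period require more than $\eta$. At most $t_1/\eta$ of them leave during the period. So the conditional probability of $A$, given the history at any integer time, is bounded away from zero. By L\'evy's zero--one law, $A$ occurs almost surely. This proves (i).

\emph{Step 5: zero throughput.} Let $r=\infty$. By Step 1, for any large $K$ we may choose $w_0$ and $\eta$ so that a job is good and has weight $K$ with probability at least $1-1/K$. Almost surely there are finitely many young services, and Eq.~(\ref{credit}) holds for the sequence of all old services of good jobs, with some finite $z$. Good jobs of weight $K$ therefore leave at a long-run rate of at most $2/K$. All other jobs arrive at a rate of at most $\lambda/K$. Letting $K\to\infty$ proves (iii). \qed

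\subsection{Derivation of Theorem \ref{T2}}

For the timer of Eq.~(\ref{geometric}), $\Pr(R>t)=\frac12q^{\lfloor t/\tau\rfloor}$ when $t\ge\tau$. Thus $\delta(t)>0$ for all $t$, the function $\mu$ is bounded, and $\pi(x)\ge\delta(\tau)\Pr(V<\tau\mid x)$. By Eq.~(\ref{fourtenths}), the hypotheses of Lemma~\ref{L1} hold. Suppose that the queue is not stable.

First, the queue is rarely short. Take an integer $w_0>\tau+1$, and suppose that $L(u)<n$. With conditional probability at least $c_n>0$, all running timers expire within time $\tau$, and a job with a timer longer than $\tau+1$ arrives in $(u,u+1]$. A young service then starts in $(u,u+\tau+1]$. Lemma~\ref{L1} therefore gives
\begin{equation}
\sum_{u=0}^{\lfloor t\rfloor}\Pr(L(u)<n)=o(t)\qquad\text{for every }n. \label{long}
\end{equation}

Call an attempt \emph{protected} if its deadline is at least $\tau$ later than its submission time, and at least $\tau$ later than the deadline of every other attempt then present. Given the job size, this event is independent of the attempt's own requirement. A protected attempt with $V<\tau$ succeeds. So the mean number of protected attempts submitted by time $t$ is at most
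\begin{equation}
\lambda t\,\E\big[1/\Pr(V<\tau\mid X)\big]. \label{upper}
\end{equation}

We now bound this number from below. Suppose that $L(u)=N\ge n$, and continue all timers virtually, as in Lemma~\ref{L2}. Let $\rho(t)$ be the residual timer of one job at time $t$. Conditioning on its age gives $\Pr(\rho(t)>k\tau)=q^{k-1}\Pr(\rho(t)>\tau)$ for $k\ge1$. Define
\[
z_k=\frac{N\tau q^k}{2(1-q)\E[R]},
\]
and fix $\varepsilon>0$. The timer is not lattice, because of its uniform part, and its residual lives are tight. By the key renewal theorem and Blackwell's theorem, there is an integer $s$ such that the following hold for all initial ages. For $t\ge u+s$, each of the $N$ jobs has $\Pr(\rho(t)>k\tau)\le(1+\varepsilon)z_k/N$. In the window $[u+s,u+s+1)$, these jobs ring at least $(1-\varepsilon)N/\E[R]$ times on average. They thus make on average at least $(1-\varepsilon)(1-q)^2z_k/\tau$ virtual attempts with timer $(k+1)\tau$ in the window.

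Fix a large $\bar z$, and consider only those $k$ with $z_k\le\bar z$, for which $q^k=O(1/N)$. Count such a virtual attempt if, at its submission, every other job has a virtual residual timer of at most $k\tau$. Jobs arriving after $u$ spoil this with probability $O(1/N)$. By independence, the mean count is at least
\begin{equation}
(1-\varepsilon)\frac{(1-q)^2}{\tau}\sum_{k:\,z_k\le\bar z}z_ke^{-(1+\varepsilon)z_k}-o(1)\qquad\text{as }N\to\infty. \label{count}
\end{equation}
Let $\gamma=\ln(1/q)$, and apply Poisson summation to $y\mapsto\exp(y-e^y)$. Its Fourier transform is a value of the Gamma function, with modulus $\sqrt{\pi\xi/\sinh(\pi\xi)}$ at frequency $\xi$. Hence, for every $z>0$,
\[
(1-q)^2\sum_{k\in\mathbb Z}zq^ke^{-zq^k}\ge\frac{(1-q)^2}{\gamma}\left(1-2\sum_{j\ge1}\sqrt{\frac{2\pi^2j/\gamma}{\sinh(2\pi^2j/\gamma)}}\right)>0.405 .
\]
Here $(1-q)^2/\gamma>0.4069$, and the sum over $j$ is below $0.0016$. For small $\varepsilon$ and large $\bar z$ and $n$, the quantity in Eq.~(\ref{count}) therefore exceeds $0.404/\tau$.

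A counted attempt is a real protected attempt unless its job has already left. After leaving, a job rings a bounded number of times in the window on average. Each new timer is one of those considered with probability $O(1/N)$. The resulting loss is thus at most $C/n$ times the mean number of departures in $(u,u+s+1]$. Summed over $u\le t$, it is at most $C(t+1)/n$, with $C$ independent of $n$.

Take $n$ large, sum over $u$, and use Eq.~(\ref{long}). For large $t$, the mean number of protected attempts submitted by time $t$ is at least $0.4\,t/\tau$. Together with Eq.~(\ref{upper}), this contradicts Eq.~(\ref{fourtenths}). \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aldous, D. (1987). Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels. \emph{IEEE Transactions on Information Theory}, 33, 219--223.

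Anselmi, J., \& Walton, N. (2021). Stability and optimization of speculative queueing networks. arXiv:2104.10426.

Asmussen, S. (2003). \emph{Applied Probability and Queues} (2nd ed.). Springer.

Baccelli, F., Boyer, P., \& Hebuterne, G. (1984). Single-server queues with impatient customers. \emph{Advances in Applied Probability}, 16, 887--905.

Balkema, A. A., \& de Haan, L. (1974). Residual life time at great age. \emph{Annals of Probability}, 2, 792--804.

Bonomo, O. L., Pal, A., \& Reuveni, S. (2022). Mitigating long queues and waiting times with service resetting. \emph{PNAS Nexus}, 1, pgac070.

Bonomo, O. L., Yechiali, U., \& Reuveni, S. (2023). Queues with service resetting. arXiv:2311.07770.

Bronson, N., Aghayev, A., Charapko, A., \& Zhu, T. (2021). Metastable failures in distributed systems. \emph{Proceedings of HotOS}.

Doshi, B. T., \& Heffes, H. (1986). Overload performance of several processor queueing disciplines for the M/M/1 queue. \emph{IEEE Transactions on Communications}, 34, 538--546.

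Evans, M. R., \& Majumdar, S. N. (2011). Diffusion with stochastic resetting. \emph{Physical Review Letters}, 106, 160601.

Fayolle, G., \& Brun, M. A. (1988). On a system with impatience and repeated calls. In \emph{Queueing Theory and its Applications: Liber Amicorum for J. W. Cohen}. North-Holland.

Gardner, K., Harchol-Balter, M., Scheller-Wolf, A., \& Van Houdt, B. (2017). A better model for job redundancy: Decoupling server slowdown and job size. \emph{IEEE/ACM Transactions on Networking}, 25, 3353--3367.

Goldberg, L. A., \& Lapinskas, J. (2026). The instability of all backoff protocols. arXiv:2602.21315.

Huang, L., et al. (2022). Metastable failures in the wild. \emph{Proceedings of OSDI}.

Jelenkovi\'c, P. R., \& Skiani, E. D. (2014). Instability of sharing systems in the presence of retransmissions. arXiv:1409.5622.

Luby, M., Sinclair, A., \& Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters}, 47, 173--180.

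Maurer, S. M., \& Huberman, B. A. (2001). Restart strategies and Internet congestion. \emph{Journal of Economic Dynamics and Control}, 25, 641--654.

Pal, A., \& Reuveni, S. (2017). First passage under restart. \emph{Physical Review Letters}, 118, 030603.

Roy, R., Biswas, A., \& Pal, A. (2024). Queues with resetting: A perspective. arXiv:2404.08961.

\endgroup

\end{document}
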